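\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Class}{\mathfrak{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\avg}{avg}

\title{Active Covering at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active covering, a learner must query every positive example in a pool of $n$ points in $\R^D$, and is compared with a learner that knows the support of the positives. Jiang and Rostamizadeh (2021) bound the excess number of queries by $O(n(\log n/n)^{1/D})$. For $D\ge2$, we give a learner with no tuning parameters whose expected excess is $O(n(\log n/n)^{\beta/(\beta+D-1)})$ whenever the boundary of the support has regularity $\beta\ge1$. The case $\beta=1$ is the volume condition on which the earlier proof rests. For every $\beta>1$ the new bound is smaller by a power of $n$, and for infinitely smooth boundaries it is $n^{o(1)}$, while the earlier algorithm pays $\Omega(n^{(D-1)/D})$ even on a ball. We prove that no learner can improve on our bound, including its logarithmic factor. We also find the minimax rates for rougher boundaries and for densities that vanish at the boundary.
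\end{abstract}

\section{Introduction}

Labels usually cost much more than the data they describe, and often only one class is worth finding. A screening campaign looks for the active compounds in a library, and a moderation team looks for the abusive posts. \citet{jr} modeled such tasks as \emph{active covering}. The learner sees $n$ unlabeled points and requests labels one at a time until it has met every positive. Its \emph{excess query cost} is its number of queries minus the number of pool points in the support of the positive class.

Their main theorem concerns an Explore-then-Commit learner, which takes a small random sample and from then on queries the point nearest to a known positive. It bounds the excess query cost by $O(n^{(D-1)/D}(\log n)^{1/D})$. We know of no later improvement, and of no lower bound that applies to all learners. The bound counts the pool points in a shell around the support, whose width is the largest gap between neighboring positives. To control the volume of this shell, the proof treats the support as a smooth manifold.

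We show that on smooth supports almost none of the shell needs to be queried. Many positives can be combined to locate the boundary much more precisely than the gap between neighbors. Doing so in stages gives the optimal rate when the smoothness is known.

Unknown smoothness is harder. A learner that underestimates it wastes queries, and one that overestimates it misses positives. One would like to try several guesses and abandon each when it has wasted too much. But the classes may overlap, so a negative label does not reveal whether a query fell outside the support. Our main tool is a statistic, which we call the \emph{meter}, that estimates the number of wasted queries from the labels seen so far. Its error is at most of the order of the minimax rate, however the queries were chosen.

Our contributions are the following.
\begin{itemize}
\item Section~\ref{sec:setup} sets up a scale of regularity classes and shows that Explore-then-Commit pays $\Omega(n^{(D-1)/D})$ even when the support is a ball.
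\item Section~\ref{sec:staged} gives a polynomial-time learner for each class and a lower bound for all learners that matches it up to a constant. This covers densities that vanish at the boundary, a case left open by \citet{jr}.
\item Section~\ref{sec:adaptive} contains the main result, Theorem~\ref{thm:main}. When the positive density is bounded below, as in \citet{jr}, one learner with no tuning parameters attains the minimax rate for every boundary regularity at once.
\end{itemize}

\section{Active Covering}\label{sec:setup}

Throughout, $D\ge2$ is fixed, $d:=D-1$, and $B(x,r)$ is the closed Euclidean ball. All proofs are in the Appendix.

\subsection{Theoretical Setup}

The assumptions involve a decay exponent $\alpha\ge0$, a boundary regularity $\beta>0$ and a constant $L\ge1$.

\begin{assumption}\label{a1}
The pool $X=(x_1,\dots,x_n)$ and its labels are i.i.d. With probability $p\in(0,1)$ an example is positive and has law $\cP_+$, with density $f_+$. Otherwise it is negative and has law $\cP_-$, with density $f_-$.
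\end{assumption}

\begin{assumption}\label{a2}
The support $S$ of $\cP_+$ lies in $[-L,L]^D$. For all $x\in S$ and $0<r\le1$, with $0^0=1$,
\[
p f_+(x)\ge L^{-1}\dist(x,S^c)^\alpha,\qquad p\,\cP_+(B(x,r))\ge L^{-1}r^{D+\alpha}.
\]
\end{assumption}

\begin{assumption}\label{a3}
$(1-p)f_-\le L$ everywhere.
\end{assumption}

\citet{jr} assume that $f_-$ is bounded, that $f_+$ is bounded below on $S$, and that $S$ is compact, has finitely many components and fills a constant fraction of every small ball centered in it. These conditions imply ours with $\alpha=0$ and some $L$.

The last assumption concerns the boundary. Let
\[
T(\epsilon):=\{x:0<\dist(x,S)\le\epsilon\}.
\]
The H\"older norm $\|g\|_\beta$ is the maximum of the sup norms of the derivatives of $g$ of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-H\"older constants of those of order $\lceil\beta\rceil-1$.

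\begin{assumption}\label{a4}
If $\beta\le1$, then $\Vol(T(\epsilon))\le L\epsilon^\beta$ for $0<\epsilon\le1$. If $\beta>1$, then $S=\{\phi\le0\}$ for some $\phi:\R^D\to\R$ with $\|\phi\|_\beta\le L$ and $|\nabla\phi|\ge1/L$ on $\{\phi=0\}$.
\end{assumption}

Let $\Class(\alpha,\beta,L)$ be the class of distributions $\cP$ satisfying Assumptions~\ref{a1}--\ref{a4}. Its minimax rate will turn out to be
\[
\psi_n(\alpha,\beta):=n\Big(\frac{\log n}{n}\Big)^{\kappa(\alpha,\beta)},\qquad
\kappa(\alpha,\beta):=\frac{\beta}{D-1+(1+\alpha)\max\{\beta,1\}} .
\]
The exponent $\kappa$ lies in $(0,1)$ and is continuous and strictly increasing in $\beta$.

The bound in Theorem~4 of \citet{jr} is $O(\psi_n(0,1))$. Its proof uses Assumption~\ref{a4} with $\beta=1$, which is stated there as Lemma~4 and derived from a tube formula for compact smooth manifolds. That condition does not follow from their other assumptions (Remark~\ref{rem:rough}), so we list it separately. It does hold for convex bodies, bounded Lipschitz domains and finite unions of these. A compact $D$-dimensional $C^\infty$ submanifold with boundary satisfies Assumption~\ref{a4} for \emph{every} $\beta$, with $L$ depending on $\beta$.

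\subsection{Optimal Learner and Excess Query Cost}

A learner chooses each query from the pool, using the earlier labels and possibly its own randomness. We let it continue until the pool is exhausted, and charge it only up to the last positive. The benchmark queries exactly the $Q_{\rm opt}:=|X\cap S|$ points in the support.

\begin{definition}[Excess query cost and waste]
Let $Q$ be the number of queries up to and including the last positive, with $Q=0$ if there is none. The excess query cost is $\Ex:=Q-Q_{\rm opt}$. A query outside $S$ is \emph{wasted}. We write $W_t$ for the number of wasted queries among the first $t$, and $W:=W_Q$.
\end{definition}

Let $\eta(x)$ be the probability that an example at $x$ is positive. Given the pool and the past, a new query $x$ is positive with probability $\eta(x)$. We have $\eta=0$ off $S$, and if $\alpha=0$ then $\eta\ge1/(1+L^2)$ on $S$. Waste and excess query cost are nearly the same.

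\begin{lemma}\label{lem:waste}
Every learner has $\Ex\le W\le n$. If $\eta\ge\eta_0>0$ on $S$, then $\E[W-\Ex]\le1/\eta_0$.
\end{lemma}

\subsection{Explore-then-Commit Learner}

Our baseline is the learner of \citet{jr}. It makes $m$ uniformly random queries, and then always queries the unlabeled point nearest to the positives found so far. It gains no power of $n$ from smoothness, so a different algorithm is needed.

\begin{theorem}[Lower bound for Explore-then-Commit]\label{thm:etc}
Let the pool be uniform on $[0,1]^D$, and let the positives be the points in the concentric ball of radius $1/4$. There is $c>0$ such that, for all large $n$ and every $m$, Explore-then-Commit has $\E[\Ex]\ge c\,n^{(D-1)/D}$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Class & \citet{jr} & This paper\\
\midrule
$\alpha=0$, $\beta<1$ & see Remark~\ref{rem:rough} & $\Theta(n(\log n/n)^{\beta/D})$\\
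$\alpha=0$, $\beta=1$ & $O(n(\log n/n)^{1/D})$ & $\Theta(n(\log n/n)^{1/D})$\\
$\alpha=0$, $\beta>1$ & $O(n(\log n/n)^{1/D})$ & $\Theta(n(\log n/n)^{\beta/(\beta+D-1)})$\\
$\alpha=0$, $C^\infty$ boundary & $O(n(\log n/n)^{1/D})$ & at most $n^{o(1)}$\\
$\alpha>0$ & left open & $\Theta(\psi_n(\alpha,\beta))$\\
\bottomrule
\end{tabular}
\caption{{\bf Expected excess query cost.} The $\Theta$ entries are minimax rates over all learners. Algorithm~\ref{alg:adaptive} attains the first four rows simultaneously.}
\end{table}

\section{Staged Learner}\label{sec:staged}

Algorithm~\ref{alg:staged} works through the pool in blocks of doubling size. From the positives $P$ found among the first $t$ points it builds an \emph{envelope} $\widehat S_t$ that should contain $S$. In the next block it queries only the points in the envelope. If every envelope contains $S$, no positive is skipped, so the next envelope is as good as if all labels had been bought.

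The inputs are $\alpha$, a guess $b$ for $\beta$, and a constant $K\ge1$. At stage $t$ put
\[
u=\frac{K\log n}{t},\qquad r=u^{1/(D+\alpha)},\qquad h=u^{1/(d+(1+\alpha)b)} .
\]
If $b\le1$, the envelope is $\widehat S_t=\{x:\dist(x,P)\le r\}$. If $b>1$, we also remove from this set every point that is \emph{cut off}, in the following sense.

A \emph{direction} $e$ is one of the $2D$ signed coordinate vectors. Move the origin to $x$ and write $y=(y',y_e)$, where $y_e=y\cdot e$ and $y'\in\R^d$ holds the other coordinates. The point $x$ is cut off if, for some direction $e$,
\begin{itemize}
\item[(i)] $\dist(x+he,P)\ge h/(2\sqrt D)$, and
\item[(ii)] the following linear program, over polynomials $q$ of degree at most $\lceil b\rceil-1$, has a minimizer with $q(0)<-Kh^b$:
\begin{equation}\label{eq:lp}
\min\int_{[-h,h]^d}q\quad\text{subject to}\quad q(y')\ge y_e\ \text{ for all }y\in P\text{ with }|y'|_\infty\le h,\ |y_e|\le\sqrt h .
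\end{equation}
\end{itemize}
Condition (i) checks that $e$ points out of the support. Condition (ii) says that $x$ lies clearly above the lowest polynomial roof over the nearby positives. Program~\eqref{eq:lp} is a multivariate form of the frontier estimator of \citet{jmr}.

\begin{algorithm}[t]
\caption{Staged Learner}\label{alg:staged}
\begin{algorithmic}
\STATE {\bf Inputs}: Pool $X$, parameters $(\alpha,b,K)$.
\STATE Query $x_1,\dots,x_m$, where $m=\lceil\psi_n(\alpha,b)\rceil$.
\FOR{$t=m,2m,4m,\dots$ with $t<n$}
\STATE Build $\widehat S_t$ from the positives $P$ that this run has found among $x_1,\dots,x_t$.
\STATE Query every $x_i\in\widehat S_t$ with $t<i\le\min\{2t,n\}$.
\ENDFOR
\STATE Query the remaining points in order of index.
\end{algorithmic}
\end{algorithm}

For fixed $D$ and $b$ the algorithm runs in polynomial time, and its envelopes depend only on positive examples. In Section~\ref{sec:adaptive} we will need guesses slightly below $\beta$, so we allow any $b\in[\beta_-,\beta]$, where $\beta_-:=(\beta+\lceil\beta\rceil-1)/2$. Such a $b$ has $\lceil b\rceil=\lceil\beta\rceil$.

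\begin{lemma}[Envelope]\label{lem:env}
Fix $\alpha,\beta,L$. There is $K_0$ such that for each $K\ge K_0$ and all large $n$, the following holds for all $\cP\in\Class(\alpha,\beta,L)$, $b\in[\beta_-,\beta]$ and $m\le t\le n$. If $P$ consists of all positives among $x_1,\dots,x_t$, then with probability at least $1-n^{-2}$,
\[
S\subseteq\widehat S_t\subseteq S\cup T(\epsilon_t),
\]
where $\epsilon_t=r$ if $\beta\le1$ and $\epsilon_t=2Kh^b$ if $\beta>1$.
\end{lemma}

The bounds on the waste of successive blocks grow geometrically, so summing them costs only a constant factor.

\begin{theorem}[Excess query cost of the Staged Learner]\label{thm:staged}
Fix $\alpha,\beta,L$ and $K\ge K_0$. There are $C,n_0$ such that for all $n\ge n_0$, $\cP\in\Class(\alpha,\beta,L)$ and $b\in[\beta_-,\beta]$, Algorithm~\ref{alg:staged} has $W\le C\psi_n(\alpha,b)$ with probability at least $1-1/n$. In particular, $b=\beta$ gives $\E[\Ex]\le C\psi_n(\alpha,\beta)+1$.
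\end{theorem}

No learner does better. To show this, we place many small sites along the boundary and add a random subset of them to the support. An added site holds $c\log n$ positives on average. For small $c$, many added sites show no positive even after half of their points are queried. The learner cannot tell these from the sites outside the support, so it has to search both kinds.

\begin{theorem}[Lower bound for all learners]\label{thm:lower}
For all $\alpha\ge0$ and $\beta>0$ there are $L_0,c,n_0>0$ such that every learner satisfies the following.
\begin{itemize}
\item[(a)] For each $n\ge n_0$, some $\cP\in\Class(\alpha,\beta,L_0)$ has $\E[\Ex]\ge c\,\psi_n(\alpha,\beta)$.
\item[(b)] There are a single $\cP\in\Class(\alpha,\beta,L_0)$ and an infinite sequence of pool sizes $n$ along which $\E[\Ex]\ge c\,\psi_n(\alpha,\beta)$ and $\Pr(\Ex\ge c\,\psi_n(\alpha,\beta))\to1$.
\end{itemize}
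When $\alpha=0$, these distributions have connected support and satisfy Assumptions 1--3 of \citet{jr}.
\end{theorem}

\begin{corollary}[Minimax rate]
For all $\alpha\ge0$, $\beta>0$ and $L\ge L_0$,
\[
\inf_{\text{\rm learners}}\ \sup_{\cP\in\Class(\alpha,\beta,L)}\E[\Ex]=\Theta(\psi_n(\alpha,\beta)).
\]
\end{corollary}

\begin{remark}\label{rem:rough}
Part (b) applies even to bounds whose constants depend on $\cP$. With $\alpha=0$ and $\beta=1$, it shows that the rate of \citet{jr}, including its logarithm, cannot be improved under the volume condition alone. With $\beta<1$, it shows that no learner attains that rate under their Assumptions 1--3 alone. Their theorem should therefore be read with the conclusion of their Lemma~4 as a hypothesis.
\end{remark}

\section{Adaptive Learner}\label{sec:adaptive}

We now take $\alpha=0$ and remove all knowledge of $\beta$ and $L$. Algorithm~\ref{alg:adaptive} tries Algorithm~\ref{alg:staged} with many inputs under a growing allowance $\Lambda$, and abandons a run when the meter exceeds the allowance.

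The meter rests on one observation. Inside $S$, each query is positive with at least constant probability. So if a simple rule flags many queries before their labels are seen, and almost none of them is positive, then most of them were outside $S$.

Put $\tau=\sqrt{\log n}$ and $r_n=(\log n/n)^{1/D}$. Call a half-open dyadic cube \emph{small} if its side lies in $[r_n,\tau r_n]$. Appendix~\ref{app:adaptive} defines a countable dictionary $\cU$ of subsets of $\R^D$, with code lengths $\ell(U)$ satisfying $\sum_U\exp(-\ell(U))\le1$. Its members are unions of cubes and of regions above smooth graphs. The dictionary depends only on $D$.

\begin{definition}[Meter]
A \emph{forecaster} is a pair $(U,s)\in\cU\times\{1,\dots,n\}$. It \emph{flags} a query $x$ if $x\in U$, or if $x$ lies in a small cube that contains at least $s$ earlier queries and no earlier positive query. Let $F_t^-$ and $F_t^+$ count the flagged negatives and the flagged positives among the first $t$ queries. The meter is
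\[
M_t:=\max\Big\{0,\ \sup_{(U,s)}\big(F_t^--\tau F_t^+-\tau\ell(U)\big)\Big\}.
\]
\end{definition}

Only finitely many forecasters can have a positive score. Also $M_0=0$ and $M_{t+1}\le M_t+1$.

\begin{algorithm}[t]
\caption{Adaptive Learner}\label{alg:adaptive}
\begin{algorithmic}
\STATE {\bf Input}: Pool $X$.
\STATE Set $\Lambda\leftarrow0$. Let $M$ denote the current meter, computed from all queries of all runs.
\FOR{$i=1,\dots,n$}
\FOR{$(K,J)\in\{1,\dots,i\}^2$ such that $\psi_n(0,b)=2^{i-K-2J}$ has a solution $b>0$}
\STATE $\Lambda\leftarrow\Lambda+2^{i-K-J}$.
\STATE Start a new run of Algorithm~\ref{alg:staged} with parameters $(0,b,K)$. When it asks for a known label, answer from memory. Abandon the run as soon as $M>\Lambda$.
\ENDFOR
\ENDFOR
\STATE Query the remaining points in order of index.
\end{algorithmic}
\end{algorithm}

The analysis has three steps. We show that the meter does not overcount the waste by much, then that it does not undercount it by much, and finally that a well-tuned run is never abandoned. The first step is a martingale argument. Since $\tau\to\infty$, the learner needs no lower bound on $\eta$.

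\begin{lemma}[No overcounting]\label{lem:over}
Fix $\beta,L$. For all large $n$, every $\cP\in\Class(0,\beta,L)$ and every learner, with probability at least $1-1/n$ we have $M_t\le W_t+2\tau\log n$ for all $t$.
\end{lemma}

For the second step we exhibit one forecaster that flags nearly all wasted queries and pays a small penalty.

\begin{lemma}[No undercounting]\label{lem:under}
Fix $\beta,L$. There is $C$ such that for all large $n$, every $\cP\in\Class(0,\beta,L)$ and every learner, with probability at least $1-1/n$ we have $M_t\ge W_t-C\psi_n(0,\beta)$ for all $t$.
\end{lemma}

All runs share one meter, so its error is paid once and not once per run. This is why adaptation costs only a constant factor.

\begin{theorem}[Excess query cost of the Adaptive Learner]\label{thm:main}
For every $\beta>0$ and $L\ge1$ there are $C,n_0$, depending only on $D,\beta,L$, such that for all $n\ge n_0$ and $\cP\in\Class(0,\beta,L)$, Algorithm~\ref{alg:adaptive} satisfies
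\[
\E[\Ex]\le C\,n\Big(\frac{\log n}{n}\Big)^{\beta/(D-1+\max\{\beta,1\})}.
\]
The same bound holds for $\Ex$ itself with probability at least $1-3/n$.
\end{theorem}

The algorithm does not depend on $\beta$, so we may apply the theorem with $\beta$ as large as the support permits.

\begin{corollary}[Smooth supports]
Suppose Assumptions~\ref{a1}--\ref{a3} hold with $\alpha=0$, and $S$ is a compact $D$-dimensional $C^\infty$ submanifold with boundary. Then Algorithm~\ref{alg:adaptive} has $\E[\Ex]=O(n^\epsilon)$ for every $\epsilon>0$.
\end{corollary}

\begin{remark}
Bounded curvature ($\beta=2$) already lowers the power of $n$ from $(D-1)/D$ to $(D-1)/(D+1)$. In the plane this is a change from $1/2$ to $1/3$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a statement about queries. The meter maximizes over a very large family, and we do not claim that it can be computed efficiently. Unlike Algorithm~\ref{alg:staged}, it uses the locations of queried negatives. We have not optimized $C$ or $n_0$.
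\end{remark}

\section{Related Works}

The closest work is \citet{jr}, from which we take the problem, the benchmark and the basic distributional assumptions. Its lower bounds concern two particular algorithms, a passive one and an offline one. It proposes densities that decay at the boundary as a question for future work.

Several other models treat the two labels asymmetrically. Active search \citep{garnett} maximizes the number of positives found within a budget. Apple tasting \citep{apple} is an online model in which only accepted examples reveal their labels. Auditing \citep{auditing} learns a classifier while paying only for negative labels. None of these asks for every last positive, which is the requirement behind the logarithm in Theorem~\ref{thm:lower}.

Skipping examples whose labels can be inferred goes back to \citet{cal}. Active classification with a smooth decision boundary was studied by \citet{cn}, and \citet{lck} adapt to unknown smoothness using membership queries. There every query is charged and the goal is a small classification error.

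Our envelopes draw on support estimation. The union of balls is the estimator of \citet{dw}. The exponents $\kappa(\alpha,\beta)$ for $\beta\ge1$ are familiar from passive boundary estimation \citep{kt,hpt}, as are lower bounds built from small bumps. Local polynomial frontier estimators appear in \citet{hps}. Minimizing over the whole window, which makes higher degrees usable, is the approach of \citet{jmr}. Step~2 in our proof of Lemma~\ref{lem:env} is a multivariate analogue of their one-dimensional Theorem~3.1.

The schedule of Algorithm~\ref{alg:adaptive} follows the universal search of \citet{levin}. The meter combines code-length penalties \citep{bc}, the maximal inequality of \citet{ville} and the entropy bound of \citet{kolm}. Superposing scales to obtain one hard distribution is a standard device; see, for example, \citet{al}. To our knowledge, the minimax rates for active covering and the estimation of waste as a route to adaptation are new.

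\section{Conclusion}

We have determined the minimax excess query cost of active covering up to constants, for every boundary regularity and every polynomial decay of the positive density. When the density is bounded below, one learner attains all of these rates. It matches the earlier bound under the volume condition and improves it by a power of $n$ for every $\beta>1$. It remains open whether this adaptation is possible in polynomial time, and whether it is possible when $\alpha>0$.

\begin{thebibliography}{99}\small
\bibitem[Antos and Lugosi(1998)]{al} A. Antos and G. Lugosi. Strong minimax lower bounds for learning. \emph{Machine Learning}, 30, 1998.
\bibitem[Barron and Cover(1991)]{bc} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem[Castro and Nowak(2008)]{cn} R. Castro and R. Nowak. Minimax bounds for active learning. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
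\bibitem[Cohn et~al.(1994)]{cal} D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. \emph{Machine Learning}, 15, 1994.
\bibitem[Devroye and Wise(1980)]{dw} L. Devroye and G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. \emph{SIAM J. Appl. Math.}, 38, 1980.
\bibitem[Garnett et~al.(2012)]{garnett} R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. In \emph{ICML}, 2012.
\bibitem[Hall et~al.(1998)]{hps} P. Hall, B. Park, and S. Stern. On polynomial estimators of frontiers and boundaries. \emph{J. Multivariate Anal.}, 66, 1998.
\bibitem[H\"ardle et~al.(1995)]{hpt} W. H\"ardle, B. Park, and A. Tsybakov. Estimation of non-sharp support boundaries. \emph{J. Multivariate Anal.}, 55, 1995.
\bibitem[Helmbold et~al.(2000)]{apple} D. Helmbold, N. Littlestone, and P. Long. Apple tasting. \emph{Information and Computation}, 161, 2000.
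\bibitem[Jiang and Rostamizadeh(2021)]{jr} H. Jiang and A. Rostamizadeh. Active covering. In \emph{ICML}, PMLR 139:5013--5022, 2021. arXiv:2106.02552.
\bibitem[Jirak et~al.(2014)]{jmr} M. Jirak, A. Meister, and M. Rei\ss. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Ann. Statist.}, 42:1970--2002, 2014.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kolm} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem[Korostelev and Tsybakov(1993)]{kt} A. Korostelev and A. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem[Levin(1973)]{levin} L. Levin. Universal sequential search problems. \emph{Problems of Information Transmission}, 9, 1973.
\bibitem[Locatelli et~al.(2018)]{lck} A. Locatelli, A. Carpentier, and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. In \emph{ALT}, 2018.
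\bibitem[Sabato et~al.(2013)]{auditing} S. Sabato, A. Sarwate, and N. Srebro. Auditing: Active learning with outcome-dependent query costs. In \emph{NIPS}, 2013.
\bibitem[van der Vaart and Wellner(1996)]{vw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Ville(1939)]{ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. They depend only on $D,\alpha,\beta,L$, and $C_K$ may also depend on $K$. We use Chernoff's bound in this form: a sum of independent Bernoulli variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $\exp(-\mu/3)$. By Assumption~\ref{a3}, a pool point falls in a set $Z\subseteq S^c$ with probability at most $L\Vol(Z)$.

\subsection{Proofs for Section~\ref{sec:setup}}

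\begin{proof}[Proof of Lemma~\ref{lem:waste}]
The difference $W-\Ex$ is the number of pool points in $S$ that are not among the first $Q$ queries, so it is nonnegative. If it is at least $s$, then the last $s$ queries in $S$ are all negative. Given the pool, whether a query is one of these $s$ is determined before its label is seen. Hence $\Pr(W-\Ex\ge s)\le(1-\eta_0)^s$. Sum over $s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:etc}]
Here $\Ex=W\ge0$. Suppose $m\ge n/2$. The first $\lfloor n/2\rfloor$ queries contain $\Omega(n)$ negatives in expectation. Independently of them, the other points contain a positive with probability $1-o(1)$. So $\E[\Ex]=\Omega(n)$.

Now let $m<n/2$ and $\delta=n^{-1/D}$. Choose at least $c\delta^{-d}$ disjoint balls $B(z,2\delta)$ with $z\in\partial S$. Call such a ball \emph{good} if it holds exactly two pool points, one positive and one negative, both in $B(z,\delta/2)$. All volumes involved are of order $1/n$, so each ball is good with probability at least $c$. The number $G$ of good balls thus has $\E[G]\ge cn^{d/D}$.

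Fix a pool with $G\ge2$. With probability at least $1/2$, the initial sample misses the positive of some good ball. In that case the last of these $G$ positives to be queried is chosen by the greedy rule, at distance more than $\delta$ from all known positives. At that moment the negatives of the other good balls are within $\delta$ of known positives, so they have already been queried. Hence $\E[\Ex]\ge(\E[G]-1)/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:staged}}

We first record the local geometry of a smooth support.

\begin{lemma}\label{lem:chart}
Let $S\subseteq[-L,L]^D$ satisfy Assumption~\ref{a4} with $\beta>1$. There are constants $\rho,C>0$ with the following properties. Let $z\in\partial S$ and $\nu(z)=\nabla\phi(z)/|\nabla\phi(z)|$.
\begin{itemize}
\item[(a)] If $|y-z|\le\rho$, then $\big|\dist(y,S)-(\nu(z)\cdot(y-z))_+\big|\le C|y-z|^{\min\{\beta,2\}}$.
\item[(b)] Let $e$ be a direction with $e\cdot\nu(z)\ge1/(4\sqrt D)$. There is a function $g$ on $\{|y'-z'|_\infty\le\rho\}$, with $\|g\|_\beta\le C$ and graph in $\partial S$, such that $\phi(y)$ and $y_e-g(y')$ have the same sign when $|y-z|_\infty\le\rho$. If $|y-z|\le\rho/2$, then
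\[
\dist(y,\partial S)\le|y_e-g(y')|\le C\dist(y,\partial S).
\]
\item[(c)] $\Vol(T(\epsilon))\le C\epsilon$ for $0<\epsilon\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
The gradient condition gives $\partial S=\{\phi=0\}$. Write $\lambda=\min\{\beta,2\}$ and $\nu=\nu(z)$. The gradient of $\phi$ is $(\lambda-1)$-H\"older with constant $C$.

(a) Let $s=|y-z|$. By Taylor's theorem, inside $B(z,3s)$ the set $S$ lies between the half-spaces $\{w:\nu\cdot(w-z)\le\pm Cs^\lambda\}$. The point of $S$ nearest to $y$ lies in this ball. For small $\rho$, so does the projection of $y$ on the smaller half-space. This gives both bounds.

(b) On a cube of constant radius $\rho_0$ about $z$ we have $\partial_e\phi\ge1/(8L\sqrt D)$. If $\rho$ is a small enough multiple of $\rho_0$, then $\phi$ changes sign exactly once on each segment of that cube parallel to $e$ with $|y'-z'|_\infty\le\rho$. This defines $g$. The implicit function theorem gives $\nabla g=-\nabla'\phi/\partial_e\phi$ along the graph, and differentiating this identity repeatedly gives $\|g\|_\beta\le C$. The first inequality holds because the graph lies in $\partial S$. For the second, the boundary point nearest to $y$ is within $\rho$ of $z$, so it lies on the graph, and $g$ is Lipschitz.

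(c) At each $z$ some direction has $e\cdot\nu\ge1/\sqrt D$. Cover $\partial S$ by $C$ balls $B(z,\rho/4)$. For $\epsilon\le\rho/4$, part (b) covers $T(\epsilon)$ by $C$ strips $\{|y-z|\le\rho/2,\ |y_e-g(y')|\le C\epsilon\}$. For larger $\epsilon$, use that $S$ is bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
Since $t\ge m$, we have $1/n\le u\le K(\log n/n)^{1-\kappa(\alpha,\beta)}$. So $u\to0$, and all limits below are uniform in $\cP$, $b$ and $t$.

\emph{Step 1: the positives are well spread.} A set $Z$ with $p\,\cP_+(Z)\ge cu$ misses $P$ with probability at most $\exp(-ctu)=n^{-cK}$. Take an $(r/2)$-net of $S$ with at most $Cr^{-D}\le Cn$ points. By Assumption~\ref{a2} and a union bound, if $K_0$ is large, then with probability at least $1-n^{-2}/2$,
\begin{equation}\label{eq:e1}
\dist(x,P)\le r\quad\text{for all }x\in S .
\end{equation}
Since $P\subseteq S$, this proves the lemma for $\beta\le1$.

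From now on $\beta>1$. Then $b\ge\beta_->1$, so $h\to0$, $h^b=o(h)$, $r=o(h)$ and $h^{-D}\le n$. By equivalence of norms and scaling, there is $\Gamma\ge1$ such that every polynomial $w$ of degree at most $\lceil\beta\rceil-1$ satisfies, on $[-h,h]^d$,
\begin{equation}\label{eq:poly}
\|w\|_\infty\le\Gamma\avg|w|,\qquad |w(v_1)-w(v_2)|\le\Gamma\|w\|_\infty|v_1-v_2|_\infty/h .
\end{equation}
Here $\avg$ is the average over the cube, and $\Gamma$ does not depend on $h$. Let $\gamma=1/(8\Gamma^2)$.

Take a $(\gamma h/2)$-net of $\partial S$ with at most $Cn$ points. For each net point $z$, take a chart $g$ from Lemma~\ref{lem:chart}(b) and consider
\[
\{y:\ |y'-z'|_\infty\le ch,\ \ h^b/2\le g(y')-y_e\le h^b\}.
\]
For small $c$ and large $n$, this set lies in $S\cap B(z,\gamma h/2)$. Its points are at distance between $ch^b$ and $h^b$ from $\partial S$. By Assumption~\ref{a2}, its $p\cP_+$-mass is at least $ch^{d+b+\alpha b}=cu$. So with probability at least $1-n^{-2}/2$,
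\begin{equation}\label{eq:e2}
\text{every }z\in\partial S\text{ is within }\gamma h\text{ of some }y\in P\text{ with }\dist(y,\partial S)\le h^b .
\end{equation}
The rest of the proof is deterministic, given \eqref{eq:e1} and \eqref{eq:e2}.

\emph{Step 2: the linear program is accurate.} Suppose $z\in\partial S$, $|x-z|\le h$ and $e\cdot\nu(z)\ge1/(4\sqrt D)$. Put the origin at $x$, and let $g$ be the chart at $z$ in direction $e$. We claim that \eqref{eq:lp} has a minimizer, and that every minimizer satisfies
\begin{equation}\label{eq:acc}
|q(0)-g(0)|\le C_1h^b,
\end{equation}
with $C_1$ independent of $K$.

For large $n$, the window in \eqref{eq:lp} lies in $B(z,\rho/2)$, and $|g|\le Ch$ on $[-h,h]^d$. Since $h^\beta\le h^b$, adding a constant to the Taylor polynomial of $g$ at $0$ gives a polynomial $q_1$ of the permitted degree with $g\le q_1\le g+Ch^b$ on $[-h,h]^d$. It is feasible because $P\subseteq S$.

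Let $q$ be feasible with $\int q\le\int q_1$. For $|v|_\infty\le(1-\gamma)h$, apply \eqref{eq:e2} to the boundary point $(v,g(v))$. The resulting $y\in P$ has $|y'-v|_\infty\le\gamma h$ and $|y_e|\le Ch\le\sqrt h$, so it lies in the window. Therefore
\[
q(y')\ge y_e\ge g(y')-Ch^b\ge q_1(y')-C'h^b .
\]
Set $w=q-q_1+C'h^b$, so that $\avg w\le C'h^b$. Every point of $[-h,h]^d$ is within sup-distance $2\gamma h$ of a point where $w\ge0$. By \eqref{eq:poly}, $w\ge-2\gamma\Gamma\|w\|_\infty$ on the cube, and so
\[
\|w\|_\infty\le\Gamma\avg|w|\le\Gamma\big(\avg w+4\gamma\Gamma\|w\|_\infty\big)\le\Gamma C'h^b+\tfrac12\|w\|_\infty .
\]
Thus $\|w\|_\infty\le2\Gamma C'h^b$, and $q$ satisfies \eqref{eq:acc}. The polynomials $q$ just considered form a nonempty compact set, so a minimizer exists. This proves the claim. We take $K_0\ge C_1$.

\emph{Step 3: no point of $S$ is cut off.} Let $x\in S$ and let $e$ satisfy (i). By \eqref{eq:e1},
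\[
\dist(x+he,S)\ge h/(2\sqrt D)-r>0 .
\]
So $x+he=z+se$ for some $z\in\partial S$ and $0<s\le h$. Lemma~\ref{lem:chart}(a) gives $s\,(e\cdot\nu(z))_+\ge h/(2\sqrt D)-o(h)$, hence $e\cdot\nu(z)\ge1/(4\sqrt D)$. Step 2 applies, and $g(0)\ge0$ because $x\in S$. Every minimizer has $q(0)\ge-Kh^b$, so (ii) fails. With \eqref{eq:e1}, this gives $S\subseteq\widehat S_t$.

\emph{Step 4: distant points are cut off.} Suppose $\dist(x,P)\le r$ and $\dist(x,S)>2Kh^b$. Let $z$ be a point of $S$ nearest to $x$, so $|x-z|\le r\le h$. Choose $e$ with $e\cdot\nu(z)\ge1/\sqrt D$. By Lemma~\ref{lem:chart}(a),
\[
\dist(x+he,P)\ge\dist(x+he,S)\ge h/\sqrt D-o(h),
\]
so (i) holds. Lemma~\ref{lem:chart}(b) gives $g(0)\le-\dist(x,S)<-2Kh^b$, and then \eqref{eq:acc} gives (ii). Hence $\widehat S_t\subseteq S\cup T(2Kh^b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:staged}]
There are at most $1+\log_2n$ stages. Suppose that the event of Lemma~\ref{lem:env} holds at each of them. By induction, the set $P$ used at stage $t$ consists of all positives among $x_1,\dots,x_t$. So all positives are found before the last line of the algorithm, and
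\[
W\le m+\sum_t\#\{i:\ t<i\le\min\{2t,n\},\ x_i\in T(\epsilon_t)\}.
\]
The sets $T(\epsilon_t)$ are not random, so the sum is a sum of independent Bernoulli variables. Write $\kappa=\kappa(\alpha,b)$. By Assumption~\ref{a4} or Lemma~\ref{lem:chart}(c), $\Vol(T(\epsilon_t))\le C_K(\log n/t)^\kappa$. The mean of the sum is therefore at most
\[
C_K(\log n)^\kappa\sum_t t^{1-\kappa}\le\frac{C_K\,\psi_n(\alpha,b)}{1-2^{-(1-\kappa(\alpha,\beta))}} .
\]
Since $\psi_n(\alpha,b)\ge n^{1-\kappa(\alpha,\beta)}$, Chernoff's bound and a union bound give the first claim. The second follows from Lemma~\ref{lem:waste}.
\end{proof}

In the lower bound, the pool is always uniform on $[0,1]^D$. A distribution is then specified by $\eta$, through $pf_+=\eta$ and $(1-p)f_-=1-\eta$. Assumption~\ref{a3} holds automatically.

\begin{lemma}[Hidden sites]\label{lem:sites}
Fix $\theta\in(0,1/8]$ and such a distribution, with support $S$ and $\inf_S\eta>0$. For each large $n$, let $V_1,\dots,V_N\subseteq[0,1]^D\setminus S$ be disjoint sets, called sites, of common volume $v$, and let $\xi\in(0,1/2]$. Put $\mu=nv$ and suppose that
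\[
\xi\mu\to\infty,\qquad N\exp(-\xi\mu)\to\infty .
\]
To \emph{activate} a site is to set $\eta=\xi$ on it. Suppose that activating any set of sites adds exactly those sites to the support. Then, for every learner and all large $n$, one can activate at most $2\theta N$ sites so that
\[
\E[\Ex]\ge N\mu/10,\qquad\Pr(\Ex\ge N\mu/10)\ge1-o(1).
\]
The threshold on $n$ and the $o(1)$ term do not depend on the learner.
\end{lemma}

\begin{proof}
Activate the sites independently with probability $\theta$. Since $N\to\infty$, at most $2\theta N$ are active with probability $1-o(1)$.

Call a site \emph{typical} if it holds at least $3\mu/4$ pool points. By Chebyshev's inequality, a site is atypical with probability at most $16/\mu$. By Markov's inequality, at least $3N/4$ sites are typical with probability $1-o(1)$. Condition on such a pool and on the learner's randomness. Both are independent of the activations.

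Call a site \emph{searched} once at least $\mu/2$ of its points have been queried. Let $\sigma$ be the first time at which $\lceil N/2\rceil$ sites are searched, and condition on the history up to $\sigma$. This only fixes the labels of specified points, so the sites remain independent.

At least $N/4-1$ typical sites are not searched at time $\sigma$. Each has fewer than $\mu/2$ queried points and more than $\mu/4$ unqueried ones. By Bayes' rule, it is active with conditional probability at least $\theta(1-\xi)^{\mu/2}\ge\theta\exp(-\xi\mu)$. If active, it holds an unqueried positive with probability at least $1-\exp(-\xi\mu/4)\ge1/2$. So the conditional probability that no positive remains is at most
\[
\exp\big(-(N/4-1)\,\theta\exp(-\xi\mu)/2\big)=o(1).
\]

Thus, with probability $1-o(1)$, we have $Q>\sigma$ and at most $2\theta N\le N/4$ active sites. On this event at least $N/4$ inactive sites are searched by time $Q$, so $W\ge N\mu/8$. By averaging, some fixed set of at most $2\theta N$ active sites has $\Pr(W\ge N\mu/8)\ge1-o(1)$. Lemma~\ref{lem:waste} gives
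\[
\E[W-\Ex]\le\max\{1/\xi,\ 1/\textstyle\inf_S\eta\}=o(\mu).
\]
The bound on the expectation follows, and Markov's inequality gives the bound in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a base support $S_0$, on which $\eta=1$, and sites at arbitrarily small scales. We verify the assumptions for finite and countable families of active sites of mixed scales, since part (b) needs this.

\emph{Construction for $\beta\ge1$.} Let $S_0\subset(0,1)^D$ be a $C^\infty$ convex body with a flat top face at height $1/2$. Truncating its signed distance function gives a smooth defining function $\phi_0$ with bounded derivatives. For some cube $H\subset\R^d$ and small $c_0>0$, we have $\phi_0(x)=x_D-1/2$ on $H\times[1/2-c_0,1/2+c_0]$.

Fix a nonzero smooth $\chi:\R^d\to[0,1]$ with compact support in $(0,1)^d$. To a cube $a+h(0,1)^d\subseteq H$ we associate the bump $h^\beta\chi((x'-a)/h)$, the site
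\[
V=\{x:\ 1/2<x_D\le1/2+h^\beta\chi((x'-a)/h)\},
\]
and the level $\xi=h^{\alpha\beta}/2$. Activate any family of sites whose cubes are disjoint and have sides below a small constant. Let $g$ be the sum of their bumps, and let $S$ be the union of $S_0$ and these sites. Each bump has H\"older norm at most $C$. At any two points at most two bumps contribute, so $\|g\|_\beta\le C$.

Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ within $c_0/2$ of $1/2$, and supported within $c_0$ of $1/2$. Then $S=\{\phi_0(x)-\zeta(x_D)g(x')\le0\}$. On the modified part of the boundary, the $x_D$-derivative of this function is $1$. This gives Assumption~\ref{a4} for $\beta>1$.

For all $\beta\ge1$, the set $S$ is the image of $S_0$ under $x\mapsto(x',x_D+\zeta(x_D)g(x'))$. This map is bi-Lipschitz with uniform constants, because $g$ is Lipschitz and $\sup g$ is small. Hence $S$ is connected, $\Vol(T(\epsilon))\le C\epsilon$, and $S\cap B(x,r)$ contains a ball of radius $cr$ whenever $x\in S$ and $r\le1$. Points of a site are within $h^\beta$ of $S^c$, so $\eta\ge\frac12\dist(\cdot,S^c)^\alpha$ on $S$. Integrating over the inner ball gives the second part of Assumption~\ref{a2}.

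For pool size $n$, take $h=(c_1\log n/n)^{1/(d+(1+\alpha)\beta)}$ and any disjoint cubes of side $h$ that fill at least half of $H$. Then $N\ge ch^{-d}$, $v=h^{d+\beta}\int\chi$ and $\xi\mu=\frac12c_1(\int\chi)\log n$. For a small constant $c_1$, the hypotheses of Lemma~\ref{lem:sites} hold, and $N\mu\ge cnh^\beta\ge c\psi_n(\alpha,\beta)$.

\emph{Construction for $\beta<1$.} Let $Z=[1/4,3/4]^D$. For each $j$ above a large constant, the \emph{cells} of generation $j$ are the closed dyadic cubes of side $2^{-j}$ contained in
\[
\{x\in Z:\ 2^{-(j+1)\beta}\le x_1-1/4\le2^{-j\beta}\}.
\]
There are $\Theta(2^{j(D-\beta)})$ of them. The \emph{hole} of a cell of side $h$ is the concentric open cube of side $h/3$. Let $S_0$ be $Z$ minus all holes. The site of a cell is the half of its hole on which $x_1$ is at most its central value, and its level is $\xi=h^\alpha/2$.

Activate any family of sites, and let $S$ be their union with $S_0$. What remains of each hole is an open box, so $S$ is compact. It is also connected. Indeed, from a point of $S$ with $x_1>1/4$ we can reach $\partial Z$ by increasing $x_1$ and walking around the finitely many boxes we meet. Points of a site are within $h$ of $S^c$, so $\eta\ge\frac12\dist(\cdot,S^c)^\alpha$ on $S$. Moreover,
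\[
\Vol(T(\epsilon))\le C\epsilon+C\sum_j2^{j(D-\beta)}\,2^{-jd}\min\{2^{-j},\epsilon\}\le C\epsilon^\beta .
\]

For the ball condition, let $x\in S$, $r\le1$ and $r'=r/(7\sqrt D)$. There are two cases.
\begin{itemize}
\item The ball $B(x,r')$ meets the hole of a cell of side at least $6r'$. Then it lies in that cell. What remains of the hole is convex and does not contain $x$, so half of $B(x,r')$ lies in $S$, and there $\eta\ge(r')^\alpha/2$.
\item Otherwise, every cell whose hole meets $B(x,r')$ lies in $B(x,r)$. Each cell has more volume in $S_0$ than in its hole. So $2\Vol(S_0\cap B(x,r))\ge\Vol(Z\cap B(x,r'))\ge cr^D$.
\end{itemize}
In both cases $\Vol(S\cap B(x,r))\ge cr^D$ and $\int_{B(x,r)}\eta\ge cr^{D+\alpha}$.

For pool size $n$, use the generation whose side $h$ is the largest power of $2$ not exceeding $(c_1\log n/n)^{1/(D+\alpha)}$. Then $N\ge ch^{\beta-D}$, $v=(h/3)^D/2$ and $c\,c_1\log n\le\xi\mu\le c_1\log n$. For small $c_1$, the hypotheses of Lemma~\ref{lem:sites} hold, and $N\mu\ge cnh^\beta\ge c\psi_n(\alpha,\beta)$.

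\emph{Part (a).} All the distributions above lie in one class $\Class(\alpha,\beta,L_0)$. Their supports are compact, connected and fill a constant fraction of each small ball centered in them. When $\alpha=0$ we also have $\eta\ge1/2$ on $S$, so the assumptions of \citet{jr} hold. Apply Lemma~\ref{lem:sites} to $S_0$ with $\theta=1/8$.

\emph{Part (b).} Let $\cP^0$ be the base distribution. Given $\cP^{k-1}$, which has finitely many active sites, apply Lemma~\ref{lem:sites} to it with $\theta=8^{-k}$ and a large pool size $n_k$. Call the result $\cP^k$. For $\beta<1$, the new sites belong to a later generation. For $\beta\ge1$, use the grid cubes of side $h$ in $H$ that avoid the cubes of the sites already active. The latter are finitely many and fill at most a fraction $\sum_k2\cdot8^{-k}=2/7$ of $H$. So the new cubes fill at least half of $H$ once $n_k$ is large. In both cases $N\mu\ge c\psi_{n_k}(\alpha,\beta)$, with $c$ independent of $k$.

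The total volume of the new sites is $O(h^\beta)$. We can therefore take the $n_k$ increasing, with the $o(1)$ term of Lemma~\ref{lem:sites} at most $1/k$, and with this volume at most $2^{-k}n_{k-1}^{-2}$ for $k\ge2$.

Let $\cP$ activate all the sites chosen at all steps. Its $\eta$ and its support differ from those of $\cP^k$ only on a set of volume at most $n_k^{-2}$. At pool size $n_k$, the two experiments can thus be coupled to give the same $\Ex$ except with probability $1/n_k$. Since $|\Ex|\le n_k$, the expectations differ by at most $2$. Both claims follow after decreasing $c$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:adaptive}}\label{app:adaptive}

Here $\psi_n$ means $\psi_n(0,\beta)$, and $\eta_0=1/(1+L^2)$. We use two classical results.
\begin{itemize}
\item A nonnegative supermartingale started at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$ \citep{ville}.
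\item The ball $\{g:[0,1]^d\to\R,\ \|g\|_k\le1\}$ has a sup-norm $\epsilon$-net whose size has logarithm at most $C_{k,d}\,\epsilon^{-d/k}$ (\citealp{kolm}; \citealp[Theorem 2.7.1]{vw}).
\end{itemize}

\paragraph{The dictionary.} The dictionary $\cU$ is the union of two kinds of finite families, indexed by positive integers. Every set in a family with index $j$ contains the complement of the box $[-j,j)^D$, so we describe only its part inside the box.
\begin{itemize}
\item \emph{Cube families} $(j,i,N)$. The part is a union of at most $N$ dyadic cubes with sides in $[2^{-i},1]$.
\item \emph{Graph families} $(j,i,a,k)$. Fix a smallest sup-norm $2^{-i}$-net $\mathcal G$ of the ball $\{\|g\|_k\le2^a\}$ on $[0,1]^d$, consisting of continuous functions. Split the box into half-open cubes of side $1/j$. In each cube, rescaled to unit size, the part is empty, or the whole cube, or $\{y_e>G(y')\}$ for some direction $e$ and $G\in\mathcal G$.
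\end{itemize}
Give a family $\mathcal F$ the length $\log(2|\mathcal F|)+\sum_\iota\log(\iota(\iota+1))$, where $\iota$ runs over its indices. Let $\ell(U)$ be the least length of a family containing $U$. Since $\sum_{\iota\ge1}1/(\iota(\iota+1))=1$, we have $\sum_U\exp(-\ell(U))\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:over}]
Fix a forecaster $(U,s)$. Let $I_t$ count its flagged negatives that lie in $S$, so that $F_t^-\le I_t+W_t$. Let $Y_t=\exp(I_t/\tau-F_t^+)$. This process changes only at flagged queries in $S$, and a flag is determined before the label is seen. At such a query, $Y_t$ is multiplied by a factor of conditional mean at most
\[
(1-\eta_0)\exp(1/\tau)+\eta_0\exp(-1).
\]
This is at most $1$ for large $n$, so $Y_t$ is a supermartingale. Except with probability $\exp(-\ell(U))\,n^{-2}$, we therefore have $I_t-\tau F_t^+\le\tau\ell(U)+2\tau\log n$ for all $t$. A union bound over $U$ and the $n$ values of $s$ finishes the proof.
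\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:under}]
\emph{Case $\beta>1$.} Let $h=(\log n/n)^{1/(d+\beta)}$, so that $\psi_n=nh^\beta=h^{-d}\log n$. Let $k=\lceil\beta\rceil$, and fix an integer $j\ge\max\{L+1,2/\rho\}$ with $\rho$ from Lemma~\ref{lem:chart}. We build a set $U\subseteq S^c$ in a graph family.

A cube of side $1/j$ that misses $\partial S$ lies either in $S$ or in $S^c$. We include it in $U$ in the second case. In a cube that meets $\partial S$, Lemma~\ref{lem:chart}(b) describes $S^c$ as $\{y_e>g(y')\}$. After rescaling, $\|g\|_\beta\le C$ on a fixed neighborhood of $[0,1]^d$.

Convolve $g$ at scale $h$ with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,k-1$. By Taylor's theorem, the result $g_h$ has $|g_h-g|\le Ch^\beta$. Its derivatives of order below $k$ are bounded by $C$. Those of order $k$ are bounded by $Ch^{\beta-k}$, as one sees by moving one derivative onto the kernel and using the H\"older condition.

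Choose $2^a$ of order $h^{\beta-k}$ and $2^{-i}$ of order $h^\beta$. Approximating $g_h+Ch^\beta$ by the net gives $G\in\mathcal G$ with $g\le G\le g+C'h^\beta$. We include $\{y_e>G(y')\}$ in $U$. The entropy bound gives $\log|\mathcal G|\le C2^{(a+i)d/k}\le Ch^{-d}$. There are a constant number of cubes, and all indices are $O(\log n)$. Hence
\[
U\subseteq S^c,\qquad\Vol(S^c\setminus U)\le Ch^\beta,\qquad\tau\ell(U)\le C\tau h^{-d}\le C\psi_n .
\]
The forecaster $(U,n)$ flags exactly the queries in $U$. It has $F_t^+=0$ and $F_t^-\ge W_t-|X\cap(S^c\setminus U)|$. By Chernoff's bound, the last count is at most $C\psi_n$ with probability at least $1-1/n$.

\emph{Case $\beta\le1$.} Now $\psi_n=nr_n^\beta=r_n^{\beta-D}\log n$. Let $j=\lceil L\rceil+1$. Among the dyadic cubes of side at most $1$ in $[-j,j)^D$ that miss $S$, call the maximal ones \emph{free}. They are disjoint. A free cube of side $a<1$ has a parent that meets $S$, so it lies in $T(2\sqrt D\,a)$. By Assumption~\ref{a4} when $2\sqrt D\,a\le1$, and trivially otherwise,
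\begin{equation}\label{eq:free}
\text{there are at most }Ca^{\beta-D}\text{ free cubes of side }a .
\end{equation}
Let $U$ consist of the complement of the box and all free cubes of side greater than $\tau r_n$. It lies in a cube family with $N\le C(\tau r_n)^{\beta-D}$ and $i=O(\log n)$. Since $D-\beta\ge1$,
\[
\tau\ell(U)\le C\tau(\tau r_n)^{\beta-D}\log n\le C\psi_n .
\]
We use the forecaster $(U,2s_0)$, where $s_0=\lceil3\log n/\eta_0\rceil$.

With probability at least $1-1/n$, the following two events both hold.
\begin{itemize}
\item[(E1)] $|X\cap T(2\sqrt D\,a)|\le Cna^\beta$ for $a=r_n$ and for every side $a$ of a small cube.
\item[(E2)] There is no small cube $R$ such that $R\cap S$ receives at least $s_0$ queries and the first $s_0$ of them are all negative.
\end{itemize}
Indeed, (E1) follows from Chernoff's bound. For (E2), at most $Cr_n^{-D}\le n$ small cubes meet $S$, and each violates it with probability at most $(1-\eta_0)^{s_0}\le n^{-3}$.

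We first count the wasted queries that are not flagged. A point of the box at distance more than $2\sqrt D\,r_n$ from $S$ lies in a free cube of side at least $r_n$. So an unflagged wasted query lies in $T(2\sqrt D\,r_n)$ or in a small free cube. A small free cube contains no positive, so it receives at most $2s_0$ unflagged queries. By (E1) and \eqref{eq:free},
\[
W_t-F_t^-\le Cnr_n^\beta+Cs_0r_n^{\beta-D}\le C\psi_n .
\]

We next count the flagged positives. Since $U$ misses $S$, each is flagged because of a small cube $R$ that meets $S$ and holds at least $2s_0$ earlier queries, all negative. A given cube can cause this only once. By (E2), at least $s_0$ of those queries lie outside $S$, and hence in $T(2\sqrt D\,a)$, where $a$ is the side of $R$. Cubes of equal side are disjoint. Summing over the sides of small cubes and using (E1),
\[
\tau F_t^+\le\frac{\tau}{s_0}\sum_a Cna^\beta\le\frac{C\tau\,n(\tau r_n)^\beta}{s_0}\le\frac{C\tau^2\psi_n}{\log n}=C\psi_n .
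\]
So the score of this forecaster is at least $W_t-C\psi_n$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $K\ge K_0$, and let $C_1$ be the constant of Theorem~\ref{thm:staged} for this $K$. Apply Lemmas~\ref{lem:over} and~\ref{lem:under} to the full query sequence of Algorithm~\ref{alg:adaptive}. Since $\tau\log n=o(\psi_n)$, there is $C_2$ such that, with probability at least $1-2/n$,
\begin{equation}\label{eq:meter}
|M_t-W_t|\le C_2\psi_n\quad\text{for all }t .
\end{equation}

Fix an integer $J\ge1$ with $2^J\ge1+C_1+2C_2$. Choose $i$ so that $\Psi:=2^{i-K-2J}$ lies in $[\psi_n,2\psi_n)$. For large $n$ we have $\max\{K,J\}\le i\le n$. Also $\psi_n(0,\beta_-)/\psi_n\to\infty$, so $\psi_n(0,b)=\Psi$ for some $b\in[\beta_-,\beta]$. Thus Algorithm~\ref{alg:adaptive} starts a run with index $(i,K,J)$, which we call the \emph{good run}.

The parameters of the good run are not random, and it uses only the labels that it asks for itself. Until it is abandoned, it therefore behaves exactly like Algorithm~\ref{alg:staged} run alone. By Theorem~\ref{thm:staged}, with probability at least $1-1/n$, that algorithm asks for at most $C_1\Psi$ points outside $S$ before it has asked for every positive. Assume this event and \eqref{eq:meter}.

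A run makes a new query only when $M\le\Lambda$, and a query raises $M$ by at most $1$. So $M\le\Lambda+1$ throughout the loops. Let $\Lambda_0$ be the allowance just before it is raised for the good run. By \eqref{eq:meter}, the waste at that moment is at most $\Lambda_0+1+C_2\Psi$. During the good run, and up to the time it has asked for every positive, the total waste is therefore at most $\Lambda_0+1+(C_1+C_2)\Psi$. Using \eqref{eq:meter} again, throughout this period
\[
M\le\Lambda_0+1+(C_1+2C_2)\Psi\le\Lambda_0+2^J\Psi=\Lambda .
\]
So the good run is not abandoned before every positive is found, and $W\le\Lambda_0+2^J\Psi$.

Round $i'$ of the outer loop raises the allowance by at most $\sum_{K',J'\ge1}2^{i'-K'-J'}=2^{i'}$. Hence
\[
\Ex\le W\le2^{i+1}\le2^{K+2J+2}\,\psi_n
\]
with probability at least $1-3/n$. Since $\Ex\le n$ always, the remaining event adds at most $3$ to the expectation.
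\end{proof}

\end{document}
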